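\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\begin{document}

\title{\textsf{A One-Step Proof of the Constructive\\ Ekeland Variational Principle}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
\textsf{By approximately minimising a single penalised function, we give a
short proof of Bridges's constructive version of Ekeland's variational
principle, under slightly weaker hypotheses.}
\end{abstract}

\normalfont\sffamily

\section{Introduction}

This note\footnote{MSC Classifications: 03F60, 26E40. Keywords: constructive,
Ekeland, penalisation.} is written in Bishop's constructive mathematics
(\textbf{BISH} \cite{BB,bv}), so our logic is intuitionistic and dependent
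choice is available. Its subject is the \textsc{Ekeland Variational Principle
(EVP)} \cite{Ek74,Ek79}, which classically reads as follows.

\begin{quote}
Suppose that $f:X\rightarrow\mathbb{R}\cup\{\infty\}$ is lower semicontinuous
and bounded below on a complete metric space $(X,\rho)$. If $f(x_{0})$ is
finite and $c>0$, then some $v\in X$ satisfies
$f(v)+c\rho(v,x_{0})\leqslant f(x_{0})$ and, for every $x\neq v$,
$f(v)<f(x)+c\rho(v,x)$.
\end{quote}

\noindent
Bridges \cite[Thm.~7]{Bridges} has proved a constructive counterpart, in which
$X$ is locally compact, $f$ is real-valued and continuous, $\inf f$ exists, and
an arbitrarily small error $\varepsilon$ is allowed in the second inequality.
His proof, the only one we know of, adapts the classical iteration. It rests on
Bishop's theorem that, with countably many exceptions, the lower sections of a
continuous function on a compact space are compact at levels above the
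infimum. After extending that theorem to locally compact spaces, Bridges builds
five sequences by a simultaneous induction, and obtains $v$ as the common point
of a shrinking sequence of compact sets.

For $X=\mathbb{R}^{n}$ there is a well-known classical shortcut, due to
Hiriart-Urruty \cite{HU}: let $v$ minimise the penalised function
$g(x)=f(x)+c\rho(x,x_{0})$, and apply the triangle inequality. This is not a
proof in \textbf{BISH}, where the attainment of minima on compact spaces is
equivalent to weak K\"{o}nig's lemma (see \cite{Kawai}). Nor can we take an
arbitrary approximate minimiser of $g$, since the first inequality of EVP,
$g(v)\leqslant g(x_{0})$, has to hold exactly.

We show that one comparison of real numbers repairs the shortcut (Theorem
\ref{main} below). The idea of minimising $g$ is Hiriart-Urruty's; the
existence of $\inf g$, and the choice $v=x_{0}$ when $x_{0}$ nearly minimises
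$g$, already occur in \cite[Cor.~5 and proof of Thm.~7]{Bridges}. What we add
is that the infimum can be computed on any compact set \emph{containing} a
suitable lower section, and that in the remaining case a single choice of point
finishes the proof. Thus we need neither Bishop's theorem on sections nor the
induction, and we use no result from \cite{Bridges}. Two corollaries, which
play no part in the proof, then show when the error $\varepsilon$ can be
removed.

Our terminology agrees with that of \cite{Bridges}. In a metric space,
$x\neq y$ means $\rho(x,y)>0$. The space is

\begin{itemize}
\item[$\blacktriangleright$] \textsc{compact} if it is inhabited, totally
bounded, and complete;

\item[$\blacktriangleright$] \textsc{locally compact} if it is inhabited and
each of its bounded subsets lies in a compact one.
\end{itemize}

\noindent
A locally compact space is complete, and a real-valued function on it is
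\textsc{continuous} precisely when it is uniformly continuous on every compact
subset. We rely on three basic facts of constructive analysis
\cite[Chs.~2 and 4]{BB}, in which $r,s,t$ denote real numbers.

\begin{itemize}
\item[(A)] If $s<t$, then for each $r$ either $r>s$ or $r<t$.

\item[(B)] If $r<s$ is contradictory, then $r\geqslant s$.

\item[(C)] A uniformly continuous real-valued function $g$ on a compact space
$K$ has an \textsc{infimum}: a lower bound $m$ such that for each $t>m$ there
exists $x\in K$ with $g(x)<t$.\footnote{To recall the proof: $g(K)$ is totally
bounded. If $m_{n}$ is the minimum of a finite $1/n$-approximation to $g(K)$,
then $g\geqslant m_{n}-1/n$ on $K$, so
$|m_{n}-m_{k}|\leqslant\max\{1/n,1/k\}$. The limit $m$ of $(m_{n})$ is a lower
bound for $g$; and if $t>m$, then some $m_{n}$, and hence some value of $g$, is
less than $t$.}
\end{itemize}

\section{Penalisation and the Constructive EVP}

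Here is Bridges's theorem, with a lower bound for $f$ in place of the
constructively stronger hypothesis that $\inf f$ exists, and without the
restriction $x\neq v$.

\begin{theorem}
\label{main}Let $X$ be a locally compact metric space, and let
$f:X\rightarrow\mathbb{R}$ be continuous and bounded below. For all
$x_{0}\in X$, $c>0$, and $\varepsilon>0$, there exists $v\in X$ such that
\begin{equation}
f(v)+c\rho(v,x_{0})\leqslant f(x_{0}) \label{1}
\end{equation}
and, for every $x\in X$,
\begin{equation}
f(v)<f(x)+c\rho(v,x)+\varepsilon. \label{2}
\end{equation}
\end{theorem}

\begin{proof}
Let $b$ be a lower bound for $f$, and put $g(x)\equiv f(x)+c\rho(x,x_{0})$. The
set $\{x\in X:g(x)\leqslant g(x_{0})\}$ contains $x_{0}$, and is bounded
because its points satisfy $c\rho(x,x_{0})\leqslant f(x_{0})-b$. It therefore
lies in a compact set $K$. Since $g$ is uniformly continuous on $K$, the number
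$m\equiv\inf g(K)$ exists, by (C). If $x\in X$ and $g(x)<m$, then
$g(x)<g(x_{0})$, so $x\in K$ and $g(x)\geqslant m$, a contradiction. Hence, by
(B), $g\geqslant m$ throughout $X$.

By (A), either $g(x_{0})<m+\varepsilon$ or $g(x_{0})>m$. In the first case take
$v=x_{0}$; in the second, take $v\in K$ with
$g(v)<\min\{g(x_{0}),m+\varepsilon\}$. In both cases
$g(v)\leqslant g(x_{0})=f(x_{0})$, which is (\ref{1}). Also, for each $x\in X$
we have $g(v)<m+\varepsilon\leqslant g(x)+\varepsilon$, and so
\[
f(v)<f(x)+c\bigl(\rho(x,x_{0})-\rho(v,x_{0})\bigr)+\varepsilon
\leqslant f(x)+c\rho(v,x)+\varepsilon,
\]
which is (\ref{2}).
\end{proof}

\medskip

We cannot expect simply to delete $\varepsilon$ from (\ref{2}), even for
$x\neq v$ and with $\leqslant$ in place of $<$.\footnote{For a Brouwerian
example, let $a\in\mathbb{R}$ and take $X=\{0,1\}\subset\mathbb{R}$, $f(0)=0$,
$f(1)=a-1$, $x_{0}=0$, and $c=1$. Suppose that $v$ satisfies (\ref{1}), and
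that $f(v)\leqslant f(x)+\rho(v,x)$ for $x\neq v$. If $v=1$, then (\ref{1})
gives $a\leqslant0$; if $v=0$, then taking $x=1$ gives $a\geqslant0$. The
assertion that every real $a$ satisfies $a\leqslant0$ or $a\geqslant0$ is
equivalent to the nonconstructive lesser limited principle of omniscience,
LLPO.} We can, however, exchange it for an arbitrarily small increase in the
constant $c$. For this stronger conclusion we do iterate, in the spirit of the
classical proof \cite{Ek79}. A related exchange occurs in the work of
Fern\'{a}ndez-Duque, Shafer, and Yokoyama \cite{FSY} in classical reverse
mathematics, where the closed sets of that proof are replaced by open ones at
the expense of (\ref{1}).

\begin{corollary}
\label{exact}Let $X$ and $f$ be as in Theorem \ref{main}, let $x_{0}\in X$, and
let $0<c<c'$. Then there exists $v\in X$ such that \emph{(\ref{1})} holds and
$f(v)<f(x)+c'\rho(v,x)$ for every $x\neq v$.
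\end{corollary}

\begin{proof}
Put $\delta\equiv\frac{1}{2}(c'-c)$ and $c_{n}\equiv c+(1-2^{-n})\delta$. By
Theorem \ref{main} and dependent choice, there are points $x_{1},x_{2},\ldots$
such that for all $n\geqslant1$ and $x\in X$,
\begin{gather}
f(x_{n})+c_{n}\rho(x_{n},x_{n-1})\leqslant f(x_{n-1}),\label{3}\\
f(x_{n})<f(x)+c_{n}\rho(x_{n},x)+4^{-n}. \label{4}
\end{gather}
Adding (\ref{3}) at the index $n+1$ to (\ref{4}) with $x=x_{n+1}$, we obtain
\[
\rho(x_{n},x_{n+1})<\frac{4^{-n}}{c_{n+1}-c_{n}}=\frac{2^{1-n}}{\delta}.
\]
So $(x_{n})$ is a Cauchy sequence, and has a limit $v\in X$. Since $c_{n}>c$,
summing (\ref{3}) gives $f(x_{n})+c\rho(x_{n},x_{0})\leqslant f(x_{0})$.
Letting $n\rightarrow\infty$ here and in (\ref{4}), we get (\ref{1}) and
$f(v)\leqslant f(x)+(c+\delta)\rho(v,x)$ for all $x\in X$. As $c+\delta<c'$,
the required strict inequality follows when $\rho(v,x)>0$.
\end{proof}

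\medskip

Finally we turn to approximate minima. The case $\lambda=\sqrt{\varepsilon}$ of
the next result gives \cite[Cor.~8]{Bridges}, without the additive error that
appears there.

\begin{corollary}
Let $X$ be a locally compact metric space, and $f:X\rightarrow\mathbb{R}$ a
continuous function with an infimum. Let $\varepsilon,\lambda>0$, and let
$x_{0}\in X$ satisfy $f(x_{0})<\inf f+\varepsilon$. Then there exists $v\in X$
such that $f(v)\leqslant f(x_{0})$, $\rho(v,x_{0})<\lambda$, and
\[
f(v)<f(x)+\frac{\varepsilon}{\lambda}\rho(v,x)
\]
for every $x\neq v$.
\end{corollary}

\begin{proof}
Choose $\eta$ with $f(x_{0})-\inf f<\eta<\varepsilon$, and apply Corollary
\ref{exact} with $c=\eta/\lambda$ and $c'=\varepsilon/\lambda$. The resulting
point $v$ satisfies the displayed inequality, and (\ref{1}) gives
\[
0\leqslant\frac{\eta}{\lambda}\rho(v,x_{0})\leqslant f(x_{0})-f(v)<\eta,
\]
from which the other two assertions follow.
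\end{proof}

\end{document}
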